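# The Arbitrarily Varying Gaussian Relay Channel with Sender Frequency Division: Non-Vanishing Error and Maximal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian relay channel with sender frequency division when a jammer with a total energy constraint attacks the destination. For every average error probability $0\le\varepsilon<1$, we determine the $\varepsilon$-capacity of random codes, and also that of deterministic codes provided that the relay has at least the jammer's power. It is a limit of power allocation games, with an explicit rate of convergence. For a weaker relay, we give deterministic code bounds that meet at $\varepsilon=0$. For all positive parameters, both $\varepsilon$-capacities tend to the El Gamal–Zahedi capacity as $\varepsilon\to1$. Below an explicit relay power, they stay strictly under it for every $\varepsilon<1$, so the strong converse fails there. It follows that the random code formula and the deterministic code lower bound of Pereg and Steinberg do not hold in general.

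We then turn to deterministic codes under the maximal error criterion. Without a relay, this is an open sphere packing problem. With a relay, we obtain the capacity in closed form when the sender has at least four times the jammer's power and the relay's power exceeds an explicit threshold.

## I. Introduction

The Gaussian relay channel with sender frequency division (SFD) is one of the few Gaussian relay models whose capacity is known. The sender transmits $\mathbf X''$ to the relay in one band and $\mathbf X'$ to the destination in another. The relay transmits $\mathbf X_r$ in the second band, as a strictly causal function of its observation $\mathbf Y_r$. Thus,

$$\mathbf Y_r=\mathbf X''+\mathbf Z,\qquad \mathbf Y=\mathbf X'+\mathbf X_r+\mathbf S, \tag{1}$$

where $\mathbf Z$ is i.i.d. $\mathcal N(0,\sigma^2)$. The sender has total power $\Omega$ and the relay has power $\Omega_1$. Let $\psi(x)=\frac12\log(1+x)$, and let $\mathcal P_1$ be the set of nonnegative triples $(p,v,q)$ with

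$$p+v\le\Omega,\qquad v\le q\le v+\big(\sqrt{\Omega-p-v}+\sqrt{\Omega_1}\big)^2. \tag{2}$$

Here $p$ is the power sent to the relay, $v$ is the power of the direct signal that the relay does not know, and $q$ is the signal power at the destination. When $\mathbf S$ is i.i.d. $\mathcal N(0,\Lambda)$, El Gamal and Zahedi [8] showed that the capacity is

$$\mathsf R_{EZ}=\max_{(p,v,q)\in\mathcal P_1}\min\big\{\psi(p/\sigma^2)+\psi(v/\Lambda),\ \psi(q/\Lambda)\big\}. \tag{3}$$

In an arbitrarily varying channel, a jammer chooses $\mathbf S$ subject only to $\|\mathbf S\|^2\le n\Lambda$. Without a relay, Hughes and Narayan [11] found the random code capacity $\psi(\Omega/\Lambda)$. Csiszár and Narayan [7] proved that deterministic codes attain it under average error if $\Omega>\Lambda$, and attain no positive rate otherwise. Under maximal error, the deterministic code capacity is unknown. For $\Omega\ge2\Lambda$, Blachman [4] bounded it by $\frac12\log\frac{\Omega}{2\Lambda}$, half a bit below the list decoding capacity (see [18]).

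Pereg and Steinberg [14], [15] introduced the arbitrarily varying version of (1), under vanishing average error. Theorem 1 of [14] states that the random code capacity is $\mathsf R_{EZ}$. Theorem 3 of [14] states two bounds on the deterministic code capacity. Both are restrictions of (3), with $q$ at its largest allowed value. The upper bound $\mathsf R_{G,up}$ adds the constraint $q\ge\Lambda$. The lower bound $\mathsf R_{G,low}$ adds $v>\Lambda$ and $\frac{\Omega_1}{\Omega}(q-v)>\Lambda+v$. (In their notation, $p=(1-\alpha)\Omega$ and $v=(1-\rho^2)\alpha\Omega$.) We know of no sharper published bounds.

In this work, we ask for the best rate at each error probability $\varepsilon$. The answer is an outage capacity, in which the users randomize their power allocation over time and the jammer chooses its own. The formula is exact for random codes, and for deterministic codes when $\Omega_1\ge\Lambda$. The rate $\mathsf R_{EZ}$ is always the threshold above which the error tends to one. Yet for a weak relay it is not achievable with any fixed error below one. Our second subject is the maximal error criterion, for which we find the exact capacity in an open set of parameters.

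Several ingredients have precedents. Dependence of the capacity on the average error is classical for compound channels (Ahlswede and Wolfowitz [2]). Cuts that change with time appear in the unfolded networks of [3], and limits of power allocation problems appear for causal jammers in [13]. Our converse is of the information spectrum type [17]. Our codes use partial decode-forward [6] and, as in [1], let part of the message select the codebook. The counting of confusing codewords is related to the list arguments of [18], which also describes the scale-and-babble attack used in Appendix D. Resolving a list by a short random tag is due to Guruswami [10] and Langberg [12]. We obtain such a tag from a deterministic sender by using the superexponential size of deterministic identification codes [16], in the Bernoulli form of [5].

## II. Definitions

### A. Notation

Throughout, $\Omega,\Omega_1,\Lambda,\sigma^2>0$, and $\Omega_+=(\sqrt\Omega+\sqrt{\Omega_1})^2$. Logarithms are natural, $[i:j]=\{i,\dots,j\}$, and $[x]_+=\max\{x,0\}$. The average of the entries of $a\in\mathbb R^B$ is $\bar a$. When a sequence $\mathbf x$ is divided into blocks of length $\ell$, its $b$th block is $\mathbf x_b$. For blocks, we write $\langle\cdot,\cdot\rangle_\ell=\frac1\ell\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\ell^2=\frac1\ell\|\cdot\|^2$.

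We use three standard facts. A ball of radius $\sqrt{Na}$ in $\mathbb R^N$ has volume at most $(2\pi ea)^{N/2}$. A ball of radius $r$ has a $\xi$-net of at most $(1+2r/\xi)^N$ points. Finally, every rate below $\psi(p/\sigma^2)$ is achievable on the sender–relay link with power at most $p$ per codeword and vanishing maximal error (Shannon's theorem).

### B. Coding

A deterministic code of length $n$ with $\mathsf M$ messages has an encoder $(\mathbf f',\mathbf f'')$, a relay map $\mathbf f_r:\mathbb R^n\to\mathbb R^n$, and a decoder $g$, all measurable. The $i$th output of $\mathbf f_r$ depends only on its first $i-1$ inputs. For all $m$ and $\mathbf y_r$, we require

$$\|\mathbf f'(m)\|^2+\|\mathbf f''(m)\|^2\le n\Omega,\qquad\|\mathbf f_r(\mathbf y_r)\|^2\le n\Omega_1 .$$

Let

$$P_e(m,\mathbf s)=\Pr\big(g(\mathbf f'(m)+\mathbf f_r(\mathbf f''(m)+\mathbf Z)+\mathbf s)\ne m\big).$$

The *average error* is $\sup_{\mathbf s}\frac1{\mathsf M}\sum_mP_e(m,\mathbf s)$, and the *maximal error* is $\sup_{\mathbf s}\max_mP_e(m,\mathbf s)$. Both suprema are over $\|\mathbf s\|^2\le n\Lambda$. A *random code* is a distribution over deterministic codes with a common message set. Its error is averaged over the code before the supremum is taken.

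*Definition 1.* For $0\le\varepsilon<1$, a rate $R$ is $\varepsilon$-achievable if there is a sequence of codes with $\liminf\frac1n\log\mathsf M\ge R$ whose average error has limit superior at most $\varepsilon$. The largest such rate is $\mathbb C(\varepsilon)$ for deterministic codes and $\mathbb C^\star(\varepsilon)$ for random codes. The largest rate of deterministic codes with vanishing maximal error is $\mathbb C_{\max}$.

These maxima exist by a diagonal argument. The capacities studied in [14] are $\mathbb C(0)$ and $\mathbb C^\star(0)$.

## III. Main Results

Fix a number of blocks $B$. A *profile* is a triple $\omega=(p,v,q)$ of nonnegative vectors in $\mathbb R^B$ such that $v_b\le q_b$ for all $b$ and $(\bar p,\bar v,\bar q)$ satisfies (2). The last bound in (2) equals $\Omega+\Omega_1-p+2\sqrt{\Omega_1(\Omega-p-v)}$. Hence the set $\mathcal P_B$ of profiles is compact and convex, and $\bar q\le\Omega_+$ on it. Let $\mathcal P_B^+$ be the subset on which $\bar q\ge\Lambda$.

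For $\lambda\in(0,\infty)^B$ and $d\in[0:B]$, define

$$\mathsf F_d(\omega,\lambda)=\frac1B\sum_{b\le d}\Big[\psi\Big(\frac{p_b}{\sigma^2}\Big)+\psi\Big(\frac{v_b}{\lambda_b}\Big)\Big]+\frac1B\sum_{b>d}\psi\Big(\frac{q_b}{\lambda_b}\Big),\qquad \mathsf F=\min_d\mathsf F_d . \tag{4}$$

The term $\mathsf F_d$ is the value of a cut that places the relay with the destination for $d$ blocks, and with the sender afterwards. Let $\mathsf G_B^\star(\varepsilon)$ be the supremum of the rates $R$ for which some probability measure $Q$ on $\mathcal P_B$ satisfies

$$Q\{\omega:\mathsf F(\omega,\lambda)<R\}\le\varepsilon\quad\text{for all }\lambda\in(0,\infty)^B\text{ with }\bar\lambda\le\Lambda. \tag{5}$$

When $\Omega_+>\Lambda$, define $\mathsf G_B(\varepsilon)$ in the same way, with $Q$ supported on $\mathcal P_B^+$. Put $\Delta_B=\frac1B\psi(B\Omega/\sigma^2)$, which is $O(B^{-1}\log B)$.

**Theorem 1.** For all $B\ge1$ and $0\le\varepsilon<1$,

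$$\mathsf G_B^\star(\varepsilon)-\Delta_B\le\mathbb C^\star(\varepsilon)\le\mathsf G_B^\star(\varepsilon).$$

In particular, $\mathbb C^\star(\varepsilon)=\lim_{B\to\infty}\mathsf G^\star_B(\varepsilon)$.

Theorem 1 is proved in Appendix A. We now remove the common randomness.

**Theorem 2.**

1. If $\Omega_1\ge\Lambda$, then $\mathbb C(\varepsilon)=\mathbb C^\star(\varepsilon)=\lim_{B\to\infty}\mathsf G_B^\star(\varepsilon)$ for all $0\le\varepsilon<1$.
2. If $\Omega_+>\Lambda$, then for all $B\ge1$,
$$\mathsf G_B(\varepsilon)-\Delta_B\le\mathbb C(\varepsilon)\le\mathsf G_B\Big(\frac{\varepsilon}{1-2\varepsilon}\Big),$$
where the lower bound holds for $\varepsilon<1$ and the upper bound for $\varepsilon<\frac13$.
3. If $\Omega_+\le\Lambda$, then $\mathbb C(\varepsilon)=0$ for $\varepsilon<\frac12$.

Theorem 2 is proved in Appendix B. For $B=1$, we have $\mathsf G_1^\star(\varepsilon)=\mathsf R_{EZ}$ and $\mathsf G_1(\varepsilon)=\mathsf R_{G,up}$, so the upper bound of [14] is the first member of the family in part 2. The two error levels in part 2 differ by $O(\varepsilon^2)$, and at $\varepsilon=0$ the bounds meet as $B\to\infty$. We do not have a general exact formula for $\mathbb C(\varepsilon)$ when $\Omega_1<\Lambda$ and $\varepsilon>0$.

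Next, we describe the dependence on $\varepsilon$. The unique maximizer of $\psi(p/\sigma^2)+\psi(v/\Lambda)$ over $p,v\ge0$ with $p+v\le\Omega$ is the water-filling pair

$$p_0=\min\big\{\Omega,\tfrac12[\Omega+\Lambda-\sigma^2]_+\big\},\qquad v_0=\Omega-p_0 .$$

**Theorem 3.**

1. For all parameters, $\lim_{\varepsilon\to1}\mathbb C(\varepsilon)=\lim_{\varepsilon\to1}\mathbb C^\star(\varepsilon)=\mathsf R_{EZ}$.
2. If $\Omega_1<p_0(\Lambda+v_0)/\sigma^2$, then $\mathbb C(\varepsilon)\le\mathbb C^\star(\varepsilon)<\mathsf R_{EZ}$ for every $\varepsilon<1$.
3. If $v_0>0$ and $\Omega_1\ge(1+p_0/\sigma^2)(\Lambda+v_0)^2/v_0$, then for every $\varepsilon<1$,
$$\mathbb C(\varepsilon)=\mathbb C^\star(\varepsilon)=\mathsf R_{EZ}=\psi(p_0/\sigma^2)+\psi(v_0/\Lambda).$$

Theorem 3 is proved in Appendix C. The strong converse thus holds under the condition of part 3. Under the condition of part 2 it fails, and both $\varepsilon$-capacities take infinitely many values.

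*Example 1.* Let $\sigma^2=\Lambda=1$, $\Omega=16$ and $\Omega_1=6$. The triple $(3,7,31)$ lies in $\mathcal P_1$ and makes both terms of (3) equal to $\frac12\log32$. It is optimal. Indeed, by the inequality of arithmetic and geometric means, (2) gives $q\le44-2p-v$, and $(1+p)(1+v)\ge32$ gives $2p+v\ge13$. The triple also meets the constraints of $\mathsf R_{G,low}$, since $7>1$ and $\frac6{16}\cdot24>8$. Hence $\mathsf R_{G,low}=\mathsf R_{EZ}$. But $p_0=v_0=8$, so by part 2 this rate is not $\varepsilon$-achievable for any $\varepsilon<1$, even with random codes.

Consequently, Theorem 1 of [14] and the lower bound in its Theorem 3 do not hold in general for the model defined there. The block Markov analysis in [14] applies the state constraint to each block separately, whereas the jammer may move energy between blocks.

## IV. Main Results – Maximal Error

Under the maximal error criterion, the state may depend on the message, and hence on the sender's codeword. Define

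$$\mathsf R_{up}=\max_{0\le v\le\Omega}\Big\{\psi\Big(\frac{\Omega-v}{\sigma^2}\Big)+\frac12\Big[\log\frac v\Lambda\Big]_+\Big\}.$$

For $\Omega_1>\Lambda$, define

$$\mathsf R_{low}=\max\ \min\Big\{\psi\Big(\frac p{\sigma^2}\Big)+\frac12\log\frac v\Lambda,\ \frac12\log\frac q\Lambda\Big\},$$

where the maximum is over the nonnegative triples with $v>0$ that satisfy (2) with $\Omega_1-\Lambda$ in place of $\Omega_1$.

**Theorem 4.** For all parameters, $\mathbb C_{\max}\le\mathsf R_{up}$. If $\Omega_1>\Lambda$, then $\mathbb C_{\max}\ge\mathsf R_{low}$. If

$$\Omega\ge4\Lambda\qquad\text{and}\qquad\Omega_1>\Lambda+\frac{[\Omega^2-\sigma^4]_+}{4\sigma^2}, \tag{6}$$

then the bounds agree, and

$$\mathbb C_{\max}=\begin{cases}\dfrac12\log\dfrac{(\Omega+\sigma^2)^2}{4\sigma^2\Lambda}&\text{if }\sigma^2<\Omega,\\[2ex]\dfrac12\log\dfrac\Omega\Lambda&\text{if }\sigma^2\ge\Omega.\end{cases} \tag{7}$$

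Theorem 4 is proved in Appendix D. We do not claim that (6) is necessary for (7).

The second case can be compared with Blachman's bound. When $\Omega\ge4\Lambda$, a relay of power above $\Lambda$ adds at least half a bit to the maximal error capacity, however large $\sigma^2$ is. The gain therefore persists as the capacity of the sender–relay link tends to zero. The reason is that the noise on this link turns a short deterministic signal into a random tag of the whole message, which the jammer cannot predict.

## Appendix A: Proof of Theorem 1

### A. Achievability Proof

Let $Q$ satisfy (5) at rate $R_0$, and let $0<R<R_0-\Delta_B$. We first reduce to finitely many profiles.

Call a profile *strict* if its entries are positive and all the inequalities defining $\mathcal P_B$ are strict. Fix a strict profile $\omega^\circ$. If $\Omega_+>\Lambda$, choose it with $\bar q>\Lambda$, by taking $p$ and $v$ small. For $0<\eta<1$, the compact set $(1-\eta)\mathcal P_B+\eta\omega^\circ$ lies in the open set of strict profiles. We can therefore round $(1-\eta)\omega+\eta\omega^\circ$ upward to a fine grid and obtain a strict profile $\omega'$. Since $\psi(ax)\ge a\psi(x)$ for $0\le a\le1$,

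$$\mathsf F(\omega',\lambda)\ge(1-\eta)^2\,\mathsf F(\omega,(1-\eta)\lambda).$$

Choose $\eta$ so that $R_1=(1-\eta)^2R_0>R+\Delta_B$, and fix $\Lambda<\Lambda'\le\Lambda/(1-\eta)$. The law $Q'$ of $\omega'$ has a finite support $\mathcal S$, and

$$Q'\{\mathsf F(\cdot,\lambda)<R_1\}\le\varepsilon\quad\text{whenever }\bar\lambda\le\Lambda'. \tag{8}$$

If $\Omega_+>\Lambda$ and $Q$ is supported on $\mathcal P_B^+$, then $\bar q>\Lambda$ on $\mathcal S$. In that case we also take $\Lambda'<\min_{\mathcal S}\bar q$.

Fix $0<\delta<1$ such that $R+\Delta_B+3\delta\le R_1$, and such that $2\delta B\Lambda'\le q_b$ for all $b$ and all profiles in $\mathcal S$. The remaining parameters are chosen in this order: a small margin $\gamma$, a number of keys $K$, and the block length $\ell\to\infty$.

*Codebook Construction:* Let $N=B\ell$, $n=N+\lceil\sqrt\ell\,\rceil$ and $\mathsf M=\lfloor e^{NR}\rfloor$. Assign to each key $k\in[1:K]$ a profile $\omega^k=(p^k,v^k,q^k)\in\mathcal S$, so that the number of keys with profile $\omega$ is within one of $KQ'(\omega)$. A *word* is a pair $(k,m)$ with $m\in[0:\mathsf M-1]$. For key $k$, set

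$$H^k_b=\big\lceil e^{\ell(\psi(p^k_b/\sigma^2)-\delta)}\big\rceil ,$$

and expand $m$ in the mixed radix $H_1^k,H_2^k,\dots$. The first $b-1$ digits specify $m$ modulo $H_1^k\cdots H_{b-1}^k$.

For each block $b$, draw a vector $\mathbf a_b$ for each key and each value of the first $b-1$ digits, and a vector $\mathbf c_b$ for each word. All of these are independent standard Gaussian vectors in $\mathbb R^\ell$. The word $(k,m)$ then has

$$\mathbf u_b(k,m)=\sqrt{q_b^k-v_b^k}\;\mathbf a_b(k,m),\qquad\mathbf t_b(k,m)=\mathbf u_b(k,m)+\sqrt{v_b^k}\;\mathbf c_b(k,m).$$

Call $m$ *regular* if, for each $b$, the Gram matrix under $\langle\cdot,\cdot\rangle_\ell$ of the $2K$ vectors $\mathbf a_b(k,m),\mathbf c_b(k,m)$, $k\in[1:K]$, is entrywise within $\ell^{-1/4}$ of the identity. By Chebyshev's and Markov's inequalities, a fraction $1-o(1)$ of the indices is regular with probability $1-o(1)$.

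*Encoding:* In a prefix of length $\lceil\sqrt\ell\,\rceil$, the sender conveys $k$ to the relay at unit power. In block $b$, it conveys the $b$th digit of $m$ to the relay with a Gaussian channel code of power $p^k_b$. In the same block it sends $\beta\mathbf u_b+\sqrt{v_b^k}\,\mathbf c_b$ to the destination, where

$$\beta=\frac{\sqrt{\Omega-\bar p^k-\bar v^k}}{\sqrt{\Omega-\bar p^k-\bar v^k}+\sqrt{\Omega_1}} .$$

*Relay Encoding:* In block $b$, the relay sends $(1-\beta)\mathbf u_b$, computed from its estimates of $k$ and of the first $b-1$ digits.

Either terminal falls silent if it would otherwise exceed its energy constraint. For a strict profile,

$$\bar p+\bar v+\beta^2(\bar q-\bar v)<\Omega,\qquad(1-\beta)^2(\bar q-\bar v)<\Omega_1 .$$

So for large $\ell$, neither falls silent when $m$ is regular and the relay's estimates are correct. For regular $m$, the output after the prefix is therefore $\mathbf t(k,m)+\mathbf s$ with probability $1-o(1)$, uniformly in the word and the state. Here $\mathbf s\in\mathbb R^N$ and $\|\mathbf s\|^2\le n\Lambda$.

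*Decoding:* The prefix is ignored. Let $\mathcal G$ be the finite set of vectors $\lambda$ with $\bar\lambda\le\Lambda'$ for which every $\sqrt{\lambda_b}$ is a positive multiple of $\gamma$. A word $(k,m)$ *passes at $\mathbf y$ with margin $\xi$* if there is $\lambda\in\mathcal G$ such that $\mathsf F(\omega^k,\lambda)\ge R_1$ and, for every $b$,

$$\begin{aligned}\|\mathbf y_b-\mathbf t_b(k,m)\|_\ell&\le\sqrt{\lambda_b}-\xi,\\ \|\mathbf y_b-\mathbf u_b(k,m)\|_\ell&\ge\sqrt{(1-\delta)(v^k_b+\lambda_b)}+\xi,\\ \|\mathbf y_b\|_\ell&\ge\sqrt{(1-\delta)(q^k_b+\lambda_b)}+\xi.\end{aligned} \tag{9}$$

A *candidate* is a word that passes with margin $\gamma$. Its sequence $\mathbf t$ is within distance $\sqrt{N\Lambda'}$ of $\mathbf y$. In the random code, $k$ is uniform and shared, $m$ is the message, and the decoder looks for a unique candidate with key $k$.

*Analysis of Probability of Error:* The next lemma says that a state sequence can single out only a bounded number of keys. It also serves for deterministic codes.

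**Lemma 5.** For every sufficiently small $\gamma$, there is an integer $D'$ with the following property. For every $K$ and all large $\ell$, some codebook has a fraction $1-o(1)$ of regular indices and satisfies the following. For each regular $m$ and each $\mathbf s$ with $\|\mathbf s\|^2\le n\Lambda$, there are $\lambda(\mathbf s)\in\mathcal G$ and a set $\mathcal K$ of at most $D'$ keys such that, for $k\notin\mathcal K$ and $\mathbf y=\mathbf t(k,m)+\mathbf s$:

1. if $\mathsf F(\omega^k,\lambda(\mathbf s))\ge R_1$, then $(k,m)$ is a candidate;
2. every other candidate has its key in $\mathcal K$;
3. if $\bar q^k>\Lambda'$, then there is no other candidate.

*Proof.* Let $\mathbf g$ have $\ell$ i.i.d. $\mathcal N(0,a)$ entries, let $x>0$, and let $\|\mathbf z\|_\ell^2\ge(1-\delta)(a+x)$. Markov's inequality applied to $e^{-\|\mathbf z-\mathbf g\|^2/2x}$ gives

$$\Pr\big(\|\mathbf z-\mathbf g\|_\ell^2\le x\big)\le e^{\ell/2}\Big(1+\frac ax\Big)^{-\ell/2}e^{-\|\mathbf z\|^2/2(a+x)}\le e^{-\ell(\psi(a/x)-\delta/2)}. \tag{10}$$

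Fix $m$ and $\mathbf s'\in\mathbb R^N$, and let $\mathcal A_0=\{(k,m):k\in[1:K]\}$. An *impostor* is a word outside $\mathcal A_0$ that passes with margin $0$ at one of the $K$ points $\mathbf t(k,m)+\mathbf s'$.

Fix a set of words $\mathcal A\supseteq\mathcal A_0$, and condition on all their vectors. The *depth* of a word $(j,m')\notin\mathcal A$ is the largest $d\in[1:B]$ such that it shares its key and its first $d-1$ digits with a word of $\mathcal A$. Its vectors $\mathbf a_1,\dots,\mathbf a_d$ are fixed by the conditioning, and its other vectors are independent of it. A residue class modulo $H$ contains at most $\mathsf M/H$ indices besides a given one. As $p_d^j\le B\Omega$, the number of words with key $j$ and depth $d$ is at most

$$\frac{|\mathcal A|\,\mathsf M}{H_1^j\cdots H_{d-1}^j}\le|\mathcal A|\exp\Big(N(R+\Delta_B+\delta)-\ell\sum_{b\le d}\psi(p_b^j/\sigma^2)\Big). \tag{11}$$

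Fix one of the $K$ points $\mathbf y$, and fix $\lambda\in\mathcal G$ with $\mathsf F(\omega^j,\lambda)\ge R_1$. The probability that such a word satisfies (9) with $\xi=0$ is at most

$$\exp\Big(\frac{N\delta}2-\ell\sum_{b\le d}\psi(v_b^j/\lambda_b)-\ell\sum_{b>d}\psi(q^j_b/\lambda_b)\Big). \tag{12}$$

To see this, apply (10) with $\mathbf z=\mathbf y_b-\mathbf u_b$ for $b\le d$ and $\mathbf z=\mathbf y_b$ for $b>d$. If the hypothesis of (10) fails in some block, then so does (9).

Since $\mathsf F_d(\omega^j,\lambda)\ge R_1$, the product of (11) and (12) is at most $|\mathcal A|e^{-3N\delta/2}$. Sum over $j$, $d$, $\lambda$ and the $K$ points. For bounded $|\mathcal A|$ and large $\ell$, the conditional expected number of impostors outside $\mathcal A$ is at most $e^{-N\delta}$.

Whether a word of $\mathcal A$ is an impostor is determined by the conditioning. Adding words to $\mathcal A_0$ one at a time, we find that the expected number of ordered $D$-tuples of distinct impostors is at most $e^{-ND\delta}$, for any fixed $D$. Choose $D$ with

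$$D\delta>R+\log\big(1+2\sqrt{B\Lambda'}/\gamma\big).$$

This choice does not depend on $K$. Take a union bound over all $m$ and over all $\mathbf s'$ in a $\gamma\sqrt\ell$-net of the ball of radius $\sqrt{N\Lambda'}$. With probability $1-o(1)$, each such pair has fewer than $D$ impostors. Fix a codebook with this property and with a fraction $1-o(1)$ of regular indices.

Now fix a regular $m$ and a state $\mathbf s$. Let $\mathcal I$ be the set of words outside $\mathcal A_0$ that are candidates at some $\mathbf t(k,m)+\mathbf s$. They are impostors for the net point nearest to $\mathbf s$, so $|\mathcal I|<D$. Each $\mathbf z\in\{\mathbf s\}\cup\{\mathbf t(w):w\in\mathcal I\}$ has $\|\mathbf z\|^2\le N\kappa$, where $\kappa=(\sqrt{2\Omega_+}+2\sqrt{\Lambda'})^2$. For large $\ell$, the Gram matrices of $m$ have operator norm at most $2$. Hence

$$\sum_{k,b}\Big(\langle\mathbf a_b(k,m),\mathbf z_b\rangle_\ell^2+\langle\mathbf c_b(k,m),\mathbf z_b\rangle_\ell^2\Big)\le2B\kappa .$$

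Let $\mathcal K$ consist of the keys of the words in $\mathcal I$, and of the keys for which one of these inner products exceeds $\gamma$ in absolute value for some such $\mathbf z$. Then $|\mathcal K|\le D'=\lceil D(1+2B\kappa/\gamma^2)\rceil$.

Let $k\notin\mathcal K$. Below, $\ell$ is large, and the constants in $O(\gamma)$ depend only on $B$, $\Lambda'$ and $\Omega_+$.

For part 1, let $\sqrt{\lambda_b(\mathbf s)}$ be the least multiple of $\gamma$ that is at least $\|\mathbf s_b\|_\ell+\gamma$. Then $\lambda(\mathbf s)\in\mathcal G$ for small $\gamma$, and the first line of (9) holds with $\xi=\gamma$. Moreover,

$$\|\mathbf y_b-\mathbf u_b\|_\ell^2=v_b^k+\lambda_b(\mathbf s)+O(\gamma),\qquad\|\mathbf y_b\|_\ell^2=q_b^k+\lambda_b(\mathbf s)+O(\gamma).$$

The other two lines follow for small $\gamma$, because $\delta v_b$ is bounded away from zero on $\mathcal S$.

For part 2, we need only exclude a candidate $(j,m)$ with $j\notin\mathcal K\cup\{k\}$. Such a word has $\|\mathbf y_b-\mathbf t_b(j,m)\|_\ell^2=\|\mathbf y_b\|_\ell^2+q_b^j+O(\gamma)$. The first and third lines of (9) would give $q_b^j\le\delta\lambda_b+O(\gamma)\le\delta B\Lambda'+O(\gamma)$. For small $\gamma$, this contradicts the choice of $\delta$.

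For part 3, let $w$ be another candidate, and write $\mathbf t=\mathbf t(k,m)$. Whether $w\in\mathcal I$ or $w\in\mathcal A_0$, we have $\frac1N\langle\mathbf t(w),\mathbf t\rangle=O(\gamma)$. By the Cauchy–Schwarz inequality,

$$\bar q^k+O(\gamma)=\frac1N\langle\mathbf y-\mathbf t(w),\mathbf t\rangle\le\sqrt{\Lambda'(\bar q^k+O(\gamma))}.$$

Since $\mathcal S$ is finite, a small enough $\gamma$ rules this out for all keys with $\bar q^k>\Lambda'$. ∎

By (8) and parts 1 and 2 of the lemma, the average error of the random code is at most

$$\varepsilon+\frac{|\mathcal S|+D'}K+o(1). \tag{13}$$

Letting $K$ grow sufficiently slowly with $\ell$, and padding to the intermediate lengths, shows that $R$ is $\varepsilon$-achievable. ∎

### B. Converse Proof

Let $R>0$ be $\varepsilon$-achievable with random codes, and consider the lengths $n=B\ell$. Let $J$ be the code index, $M$ the message, $\hat M$ its estimate, and $\mathbf T=\mathbf X'+\mathbf X_r$. In block $b$, let $\mathbf E_b=\mathbf X_{r,b}/\|\mathbf X_{r,b}\|_\ell$, with $\mathbf E_b=\mathbf 0$ if $\mathbf X_{r,b}=\mathbf 0$. Set

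$$A_b=\langle\mathbf X_b',\mathbf E_b\rangle_\ell,\qquad\mathbf V_b=\mathbf X'_b-A_b\mathbf E_b,\qquad\Gamma_b=A_b+\|\mathbf X_{r,b}\|_\ell ,$$

so that $\mathbf T_b=\Gamma_b\mathbf E_b+\mathbf V_b$. Define the random triple $\omega_n=(p,v,q)$ by

$$p_b=\|\mathbf X_b''\|_\ell^2,\qquad v_b=\|\mathbf V_b\|_\ell^2,\qquad q_b=\|\mathbf T_b\|_\ell^2=v_b+\Gamma_b^2 .$$

The sender's constraint gives $\frac1B\sum_bA_b^2\le\Omega-\bar p-\bar v$. The relay's constraint and the triangle inequality then give $\omega_n\in\mathcal P_B$. The profile is a function of $(J,M,\mathbf Z)$, so its law $Q_n$ does not depend on the state. Pass to a subsequence along which $Q_n$ converges weakly to some $Q$. We show that $Q$ satisfies (5) at rate $R$.

Fix a positive $\lambda$ with $\bar\lambda<\Lambda$, and fix $R'<R''<R$. Let the state be independent Gaussian noise, of variance $\lambda_b$ in block $b$. It meets the state constraint with probability $1-o(1)$, so $\Pr(\hat M\ne M)\le\varepsilon+o(1)$.

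Write $\varphi_a$ for the density of $\ell$ i.i.d. $\mathcal N(0,a)$ variables. Given $(J,M)$, the density of $(\mathbf Y_r,\mathbf Y)$ is $\prod_b\varphi_{\sigma^2}(\mathbf y_{r,b}-\mathbf x_b'')\varphi_{\lambda_b}(\mathbf y_b-\mathbf t_b)$. For $d\in[0:B]$ and a fixed parameter $\vartheta=(\hat p,\hat v,\hat q,\hat\Gamma)$, consider the alternative density

$$\prod_{b\le d}\varphi_{\sigma^2+\hat p_b}(\mathbf y_{r,b})\,\varphi_{\lambda_b+\hat v_b}(\mathbf y_b-\hat\Gamma_b\mathbf e_b)\ \prod_{b>d}\varphi_{\sigma^2}(\mathbf y_{r,b}-\mathbf x_b'')\,\varphi_{\lambda_b+\hat q_b}(\mathbf y_b).$$

For $b\le d$, the vector $\mathbf e_b$ is a function of $J$ and the first $d$ blocks of $\mathbf y_r$. Integrating out the remaining blocks of $\mathbf y_r$ therefore leaves a density that does not depend on the message. Under the alternative, $\hat M=M$ has probability at most $1/\mathsf M$. If $L_{d,\vartheta}$ is the logarithm of the ratio of the true density to the alternative, it follows that

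$$\Pr(\hat M=M,\ L_{d,\vartheta}\le nR'')\le e^{nR''}/\mathsf M. \tag{14}$$

Let $\Theta$ be $(\omega_n,\Gamma)$ rounded upward to multiples of $1/n$. It is bounded, so it takes polynomially many values. A union bound in (14) gives

$$\Pr\big(\hat M=M,\ \min_dL_{d,\Theta}\le nR''\big)\to0. \tag{15}$$

Each factor of the density ratio that does not cancel has the form $\varphi_a(\mathbf G)/\varphi_{a+h}(\mathbf x+\mathbf G)$. Here $\mathbf G$ is a block of $\mathbf Z$ or $\mathbf S$, with variance $a$. The vector $\mathbf x$ is $\mathbf X''_b$, $\mathbf T_b-\hat\Gamma_b\mathbf E_b$ or $\mathbf T_b$, and is independent of $\mathbf G$. The number $h=\|\mathbf x\|_\ell^2+o(1)$ is bounded. In probability, $\|\mathbf G\|_\ell^2\to a$ and $\langle\mathbf x,\mathbf G\rangle_\ell\to0$, and so

$$\frac1\ell\log\frac{\varphi_a(\mathbf G)}{\varphi_{a+h}(\mathbf x+\mathbf G)}-\psi\Big(\frac ha\Big)=\frac{\|\mathbf x+\mathbf G\|_\ell^2}{2(a+h)}-\frac{\|\mathbf G\|^2_\ell}{2a}\to0 .$$

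Thus $\frac1nL_{d,\Theta}-\mathsf F_d(\omega_n,\lambda)\to0$ in probability, for each $d$. By (15),

$$Q_n\{\mathsf F(\cdot,\lambda)<R'\}\le\Pr(\hat M\ne M)+o(1)\le\varepsilon+o(1).$$

The set on the left is open, so $Q\{\mathsf F(\cdot,\lambda)<R'\}\le\varepsilon$ by weak convergence. Let $R'\uparrow R$. When $\bar\lambda=\Lambda$, apply the result to $a\lambda$ and let $a\uparrow1$. Both steps take increasing unions of sets. This proves (5), and hence $R\le\mathsf G_B^\star(\varepsilon)$. ∎

## Appendix B: Proof of Theorem 2

### A. Lower Bound

Let $\Omega_+>\Lambda$, and run the construction of Appendix A with $Q$ supported on $\mathcal P_B^+$. Then $\bar q^k>\Lambda'$ for every key. Let the message be the whole word $(k,m)$, and let the decoder look for a unique candidate among all words. This code is deterministic. By (8) and parts 1 and 3 of Lemma 5, its average error is bounded by (13). This gives the lower bound in part 2.

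Now suppose that $\Omega_1\ge\Lambda$. In any profile, add a common constant to all $q_b$ until the last inequality in (2) is tight. This does not decrease $\mathsf F$, and it gives $\bar q\ge\Omega_1\ge\Lambda$. Hence $\mathsf G_B(\varepsilon)=\mathsf G_B^\star(\varepsilon)$. Part 1 follows from Theorem 1 and $\mathbb C(\varepsilon)\le\mathbb C^\star(\varepsilon)$. ∎

### B. Upper Bound

Let $R>0$ be $\varepsilon$-achievable with deterministic codes. Keep the notation of the converse in Appendix A, and let $\tau_n$ be the probability of the event $\mathcal E=\{\|\mathbf T\|^2\le n\Lambda\}$.

We symmetrize as in [7], [14]. If $\tau_n>0$, the jammer independently draws $(\tilde M,\tilde{\mathbf T})$ from the law of $(M,\mathbf T)$ given $\mathcal E$, and sends $\tilde{\mathbf T}$. Given $\mathcal E$, the two pairs are i.i.d. and the output is symmetric in them. Therefore

$$2\Pr(\hat M=M\mid\mathcal E)\le1+\Pr(M=\tilde M\mid\mathcal E)\le1+\frac1{\tau_n\mathsf M}.$$

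The average error is thus at least $\frac12(\tau_n-1/\mathsf M)$, so $\limsup\tau_n\le2\varepsilon$.

If $\Omega_+\le\Lambda$, then $\tau_n=1$, which proves part 3. Otherwise, weak convergence gives $Q\{\bar q<\Lambda\}\le2\varepsilon$. Conditioning $Q$ on $\mathcal P_B^+$ yields a measure that satisfies (5) at rate $R$, with $\varepsilon/(1-2\varepsilon)$ in place of $\varepsilon$. This completes part 2. ∎

## Appendix C: Proof of Theorem 3

Let $\omega^*=(p^*,v^*,q^*)$ attain (3). Theorem 1 with $B=1$ gives $\mathbb C(\varepsilon)\le\mathbb C^\star(\varepsilon)\le\mathsf R_{EZ}$.

### A. The Limit as $\varepsilon\to1$

The users guess the jammer's allocation and follow it. Fix $B$ and $\zeta>0$. Let $\mathcal H$ be the finite set of vectors $\mu$ with $\bar\mu\le(1+\zeta)\Lambda$ whose entries are positive multiples of $\zeta\Lambda$. For $\mu\in\mathcal H$, let $\omega^\mu\in\mathcal P_B$ have entries $(p^*,\,v^*\mu_b/\bar\mu,\,q^*\mu_b/\bar\mu)$.

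Every $\lambda$ with $\bar\lambda\le\Lambda$ is entrywise at most some $\mu\in\mathcal H$. For that $\mu$, the contribution of each block to (4) shows that $\mathsf F(\omega^\mu,\lambda)\ge R_0$, where $R_0=\mathsf R_{EZ}/(1+\zeta)$. A uniform choice of $\mu$ thus satisfies (5) at rate $R_0$, with $\varepsilon=1-1/|\mathcal H|$. Apply the construction of Appendix A at any rate $0<R<R_0-\Delta_B$. By (8), for each $\lambda\in\mathcal G$, some profile in $\mathcal S$ has $\mathsf F(\cdot,\lambda)\ge R_1$.

It remains to choose among the candidates deterministically. For large $K$, there is a tournament on the keys with the following property. For every $\omega\in\mathcal S$ and every set $\mathcal K$ of at most $D'$ keys, some key outside $\mathcal K$ with profile $\omega$ beats all of $\mathcal K$. This follows by Erdős's argument [9]: with $c=\min_{\mathcal S}Q'$, a uniformly random tournament fails with probability at most

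$$|\mathcal S|\,(K+1)^{D'}(1-2^{-D'})^{cK-D'-1}\to0 .$$

Fix such a $K$ and such a tournament. Let the message be the word, and decode to the candidate whose key beats the keys of all other candidates, if there is one. By parts 1 and 2 of Lemma 5, for each state and each regular $m$, at least one of the $K$ words $(k,m)$ is decoded correctly with probability $1-o(1)$. Hence $\mathbb C(1-1/K)\ge R$. Let $R\uparrow R_0-\Delta_B$, then $\zeta\to0$ and $B\to\infty$. ∎

### B. A Weak Relay

Let $f_1=\psi(p/\sigma^2)+\psi(v/\Lambda)$, $f_0=\psi(q/\Lambda)$, and $f_\theta=\theta f_1+(1-\theta)f_0$. The function $f_\theta$ is continuous, concave on the compact convex set $\mathcal P_1$, and affine in $\theta$. By the minimax theorem, $\max_{\mathcal P_1}f_\theta=\mathsf R_{EZ}$ for some $\theta\in[0,1]$. Then $\omega^*$ maximizes $f_\theta$.

If $\theta=0$, then $\omega^*$ maximizes $q$. This forces $p^*=v^*=0$, contradicting $\mathsf R_{EZ}>0$. If $\theta=1$, then $(p^*,v^*)=(p_0,v_0)$ and $q^*\le v_0+\Omega_1$. The hypothesis of part 2 then gives $f_0(\omega^*)<f_1(\omega^*)=\mathsf R_{EZ}$, again a contradiction. So $0<\theta<1$. It follows that $f_\theta$ is strictly concave, that $f_0(\omega^*)=f_1(\omega^*)=\mathsf R_{EZ}$, and that $q^*\ge v^*+\Omega_1$.

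Take $B=2$. For $0\le t<\Lambda$, let $\lambda^t=(\Lambda-t,\Lambda+t)$ and

$$\mathcal B_t=\{\omega\in\mathcal P_2:\mathsf F(\omega,\lambda^t)\ge\mathsf R_{EZ}\}.$$

If $\omega$ has the block triples $\omega_1,\omega_2$, then

$$\mathsf F(\omega,\lambda^0)\le\theta\,\mathsf F_2(\omega,\lambda^0)+(1-\theta)\mathsf F_0(\omega,\lambda^0)=\frac{f_\theta(\omega_1)+f_\theta(\omega_2)}2\le f_\theta\Big(\frac{\omega_1+\omega_2}2\Big)\le\mathsf R_{EZ}.$$

By strict concavity, $\mathcal B_0$ contains only the profile $\omega^{**}=(\omega^*,\omega^*)$. At $t=0$, the function $\mathsf F_1(\omega^{**},\lambda^t)$ equals $\mathsf R_{EZ}$ and has derivative

$$\frac1{4\Lambda}\Big(\frac{v^*}{\Lambda+v^*}-\frac{q^*}{\Lambda+q^*}\Big)<0 .$$

Hence $\omega^{**}\notin\mathcal B_t$ for all small $t>0$.

Suppose that $\mathbb C^\star(\varepsilon)=\mathsf R_{EZ}$ for some $\varepsilon<1$. The converse in Appendix A gives a measure $Q$ with $Q(\mathcal B_t)\ge1-\varepsilon$ for all $t$. Then $Q(\limsup_j\mathcal B_{1/j})\ge1-\varepsilon>0$, so some profile lies in $\mathcal B_{1/j}$ for infinitely many $j$. By continuity it lies in $\mathcal B_0$, and so it equals $\omega^{**}$. This is a contradiction. ∎

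### C. A Strong Relay

Let $R_0=\psi(p_0/\sigma^2)+\psi(v_0/\Lambda)$, which is at least $\mathsf R_{EZ}$. Put $q_0=v_0+\Omega_1$ and $\mu=v_0/(2\Lambda(\Lambda+v_0))$. For all $x>0$, convexity gives

$$\psi(p_0/\sigma^2)+\psi(v_0/x)+\mu x\ge R_0+\mu\Lambda .$$

The hypothesis of part 3 gives $2\mu q_0\ge e^{2R_0}$. Since $\mu\Lambda\le\frac12$, we also have

$$\psi(q_0/x)+\mu x\ge\tfrac12\log(q_0/x)+\mu x\ge\tfrac12\log(2\mu q_0)+\tfrac12\ge R_0+\mu\Lambda .$$

Average these inequalities over the blocks, with $x=\lambda_b$. The constant profile $(p_0,v_0,q_0)$ then has $\mathsf F_d\ge R_0$ for all $B$ and $d$, whenever $\bar\lambda\le\Lambda$. The hypothesis also implies $\Omega_1\ge4\Lambda$, so part 1 of Theorem 2 yields $\mathbb C(0)\ge R_0$. ∎

## Appendix D: Proof of Theorem 4

### A. Lower Bound

Let $0<R<\mathsf R_{low}$. By continuity, we can choose $\Lambda_1\in(\Lambda,\Omega_1)$, $\Lambda'>\Lambda$, a triple $(p,v,q)$ that is strict for relay power $\Omega_1-\Lambda_1$, and then $B$ and $\delta$, such that

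$$R+\Delta_B+3\delta\le\min\Big\{\psi\Big(\frac p{\sigma^2}\Big)+\frac12\log\frac v{\Lambda'},\ \frac12\log\frac q{\Lambda'}\Big\}. \tag{16}$$

The code has a data phase of length $N=B\ell$, followed by two phases of length $o(N)$. Its total length is $n$.

*Codebook Construction:* Use the codebook of Appendix A with one key and the constant profile $(p,v,q)$. The messages are the regular indices. For large $\ell$, they satisfy

$$\|\mathbf t_b-\mathbf u_b\|_\ell^2\ge(1-\delta)v,\qquad\|\mathbf t_b\|_\ell^2\ge(1-\delta)q\qquad\text{for all }b. \tag{17}$$

Fix $\mathbf y'\in\mathbb R^N$. Call an index $m$ a *hit* if it satisfies (17) and $\|\mathbf y'-\mathbf t(m)\|^2\le N\Lambda'$. Condition on the vectors of a bounded set $\mathcal A$ of indices. Define depth as in Lemma 5, with depth $0$ when $\mathcal A$ is empty. On the set where (17) holds, the conditional density of a sequence $\mathbf t(m)$ of depth $d$ is at most

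$$(2\pi ev)^{-d\ell/2}\,(2\pi eq)^{-(B-d)\ell/2}\,e^{N\delta/2}.$$

Multiply by the volume bound $(2\pi e\Lambda')^{N/2}$ and by the count (11), or by $\mathsf M$ if $d=0$. By (16), the conditional expected number of hits outside $\mathcal A$ is at most $e^{-N\delta}$ for large $\ell$. As in Lemma 5, the probability of $D$ or more hits is then at most $e^{-ND\delta}$.

For regular $m$, all outputs $\mathbf t(m)+\mathbf s$ lie in a ball of radius $O(\sqrt N)$. This ball has a $\frac12(\sqrt{\Lambda'}-\sqrt\Lambda)\sqrt N$-net of size $e^{O(N)}$. Take a union bound over the net, with $D$ a large constant. We obtain a codebook with at least $\mathsf M/2$ regular indices for which the list

$$\mathcal L(\mathbf y)=\{m'\text{ regular}:\|\mathbf y-\mathbf t(m')\|^2\le n\Lambda\}$$

has fewer than $D$ elements at every such output.

Two small codebooks are also needed. Let $\nu=\lceil N/\sqrt{\log N}\rceil$. By comparing volumes, a maximal $\nu^{1/4}$-separated subset of $[\frac14,\frac34]^\nu$ has at least $(\sqrt\nu/(8\pi e))^{\nu/2}$ points. This exceeds $\mathsf M$ for large $N$. Assign a distinct point $\mathbf h(m)$ of this set to each message.

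Next, let $\eta=(\log N)^{-1/8}$ and $\nu'=\lceil8\nu/\eta^2\rceil=o(N)$. Choose unit vectors $\mathbf e(\mathbf w,\mathbf w')\in\mathbb R^{\nu'}$, for $\mathbf w,\mathbf w'\in\{0,1\}^\nu$, whose pairwise inner products are at most $\eta$ in absolute value. They exist because, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $16^\nu e^{-4\nu}<1$.

*Encoding:* The data phase is as in Appendix A, without the prefix. In the second phase, the sender transmits $\sigma\Phi^{-1}(h_i(m))$, $i\in[1:\nu]$, to the relay, followed by $\nu$ zeros. Here $\Phi$ is the standard normal distribution function. This costs energy $O(\nu)=o(N)$, which is available because the triple is strict. The sender is silent in the third phase.

*Relay Encoding:* The relay limits its energy in the data phase to $N(\Omega_1-\Lambda_1)$. In the second phase, it records which of its observations are positive. This gives a tag $\mathbf W\in\{0,1\}^\nu$, with independent entries and mean $\mathbf h(m)$, and an independent uniform string $\mathbf W'\in\{0,1\}^\nu$. In the third phase, it sends $\sqrt{N\Lambda_1}\,\mathbf e(\mathbf W,\mathbf W')$.

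*Decoding:* The decoder looks for a unique pair $(\mathbf w,\mathbf w')$ whose signal is within $\sqrt{n\Lambda}$ of the output of the third phase. From the list of the data phase, it then selects the message $m'$ for which $\mathbf h(m')$ is nearest to $\mathbf w$.

*Analysis of Probability of Error:* Fix a message $m$ and a state sequence. Let $\mathbf s$ and $\tilde{\mathbf s}$ be its parts in the first and third phases. All the estimates below are uniform in the message and the state.

With probability $1-o(1)$, the relay decodes its digits correctly. The list is then the fixed set $\mathcal L(\mathbf t(m)+\mathbf s)$, which contains $m$ and does not depend on $\mathbf W$.

For each $\mathbf w$, the Gram matrix of the $2^\nu$ vectors $\mathbf e(\mathbf w,\cdot)$ has operator norm at most $1+2^\nu\eta$. With $\mathbf e=\mathbf e(\mathbf W,\mathbf W')$, we therefore have

$$\mathbb E\langle\mathbf e,\tilde{\mathbf s}\rangle^2\le(2^{-\nu}+\eta)\,n\Lambda=o(n).$$

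The true pair is always within the decoding radius. For every other vector $\mathbf e'$ of this codebook, projection onto $\mathbf e$ gives

$$\big\|\sqrt{N\Lambda_1}\,(\mathbf e-\mathbf e')+\tilde{\mathbf s}\big\|\ge(1-\eta)\sqrt{N\Lambda_1}-|\langle\mathbf e,\tilde{\mathbf s}\rangle| .$$

Since $\Lambda_1>\Lambda$, the right side exceeds $\sqrt{n\Lambda}$ with probability $1-o(1)$. In that case the decoder recovers $\mathbf W$.

Finally, let $m'\ne m$ belong to the fixed list, and put $\mathbf d=\mathbf h(m')-\mathbf h(m)$. Selecting $m'$ requires $\langle\mathbf W-\mathbf h(m),\mathbf d\rangle\ge\|\mathbf d\|^2/2$. The left side has mean zero and variance at most $\|\mathbf d\|^2/4$. By Chebyshev's inequality, this event has probability at most $\|\mathbf d\|^{-2}\le\nu^{-1/2}$. The maximal error is thus at most $D\nu^{-1/2}+o(1)$, which tends to zero. ∎

### B. Upper Bound

Consider codes of rate $R>0$ with vanishing maximal error, and fix $\delta>0$ and $0<\Lambda_0<\Lambda$. Along a subsequence, there is $v\in[0,\Omega]$ such that a constant fraction of the messages satisfies $n(v-\delta)\le\|\mathbf f'(m)\|^2\le nv$. Let $M$ be uniform on these messages. Then $\|\mathbf X''\|^2\le n(\Omega-v+\delta)$.

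If $v\le\Lambda_0$, the jammer sends $\mathbf S=-\mathbf X'$. Otherwise, it sends $\mathbf S=-a\mathbf X'+\mathbf G$, where $a=\Lambda_0/v$ and $\mathbf G$ is independent noise, i.i.d. $\mathcal N(0,(1-a)\Lambda_0)$. As $a^2v+(1-a)\Lambda_0=\Lambda_0$, the state constraint holds with probability $1-o(1)$. The pair $(M,\mathbf S)$ is independent of $\mathbf Z$, so the error probability under this attack tends to zero.

The output $\mathbf Y$ is a function of $\mathbf Y_r=\mathbf X''+\mathbf Z$ and of $\mathbf X'+\mathbf S$. The latter is either $\mathbf 0$ or $(1-a)\mathbf X'+\mathbf G$. In the second case, its signal-to-noise ratio is at most $v/\Lambda_0-1$. Fano's inequality and the Gaussian maximum entropy bound give

$$R\le\psi\Big(\frac{\Omega-v+\delta}{\sigma^2}\Big)+\frac12\Big[\log\frac v{\Lambda_0}\Big]_+ .$$

Maximize over $v$, and let $\delta\to0$ and $\Lambda_0\uparrow\Lambda$. This yields $R\le\mathsf R_{up}$. ∎

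### C. Equality of the Bounds

Assume (6), and let $R_*$ be the right side of (7). It is the maximum of $\psi((\Omega-v)/\sigma^2)+\frac12\log(v/\Lambda)$ over $0<v\le\Omega$, attained at $v_*=\min\{\Omega,(\Omega+\sigma^2)/2\}$. Hence $\mathsf R_{up}=\max\{R_*,\psi(\Omega/\sigma^2)\}$. In both cases of (7), $\Omega\ge4\Lambda$ implies $R_*\ge\psi(\Omega/\sigma^2)$. So $\mathsf R_{up}=R_*$.

For the lower bound, take $p_*=\Omega-v_*$ and $q_*=v_*+\Omega_1-\Lambda$. Since $p_*v_*=[\Omega^2-\sigma^4]_+/4$, condition (6) gives $q_*>v_*(1+p_*/\sigma^2)$. The minimum in the definition of $\mathsf R_{low}$ therefore equals $R_*$ at this triple. This proves (7). ∎

## References

[1] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.

[2] R. Ahlswede and J. Wolfowitz, "The structure of capacity functions for compound channels," in *Probability and Information Theory*, Lecture Notes in Mathematics 89, Springer, 1969, pp. 12–54.

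[3] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] N. M. Blachman, "On the capacity of a band-limited channel perturbed by statistically dependent interference," *IRE Trans. Inf. Theory*, vol. 8, 1962.

[5] P. Colomer, C. Deppe, H. Boche, and A. Winter, "Deterministic identification over channels with finite output: A dimensional perspective on superlinear rates," arXiv:2402.09117.

[6] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[7] I. Csiszár and P. Narayan, "Capacity of the Gaussian arbitrarily varying channel," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[8] A. El Gamal and S. Zahedi, "Capacity of a class of relay channels with orthogonal components," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] P. Erdős, "On a problem in graph theory," *Math. Gazette*, vol. 47, 1963.

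[10] V. Guruswami, "List decoding with side information," in *Proc. IEEE Conf. Computational Complexity*, 2003.

[11] B. Hughes and P. Narayan, "Gaussian arbitrarily varying channels," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[12] M. Langberg, "Private codes or succinct random codes that are (almost) perfect," in *Proc. IEEE FOCS*, 2004.

[13] T. Li, B. K. Dey, S. Jaggi, M. Langberg, and A. D. Sarwate, "Quadratically constrained channels with causal adversaries," arXiv:1805.03319.

[14] U. Pereg and Y. Steinberg, "The arbitrarily varying Gaussian relay channel with sender frequency division," arXiv:1805.12595.

[15] U. Pereg and Y. Steinberg, "The arbitrarily varying relay channel," *Entropy*, vol. 21, no. 5, art. 516, 2019.

[16] M. J. Salariseddigh, U. Pereg, H. Boche, and C. Deppe, "Deterministic identification over channels with power constraints," arXiv:2010.04239.

[17] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

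[18] Y. Zhang, S. Vatedka, S. Jaggi, and A. D. Sarwate, "Quadratically constrained myopic adversarial channels," arXiv:1801.05951.
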